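# Optimal Error Exponent of Matrix–Vector Detection in Overloaded Systems via Finite-Size Correction of Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**SUMMARY** State evolution describes the typical error of expectation propagation (EP), but not its rare failures in finite-sized systems. This paper determines the best exponent at which the probability of exceeding a target squared error can decay with the signal dimension $N$, among all list detectors that use $o(N)$ adaptive matrix–vector products. The setting is a finite constellation, a fixed signal-to-noise ratio (SNR), and a right-unitarily invariant matrix with fewer rows than columns. The exponent is given by a variational formula, exact outside countably many target errors. It is approached by running long-memory EP with a finite, though very large, set of corrected scalar parameters. If the constellation is not collinear and the nonzero limiting spectrum stays away from zero, a single estimate suffices at high SNR. The optimal exponent then saturates as the SNR grows, while that of maximum-likelihood detection diverges.

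**key words:** *massive multiple-input multiple-output (MIMO), expectation propagation, finite-size correction, reliability function, error floor*

## 1. Introduction

Expectation propagation (EP) [1] with scalar variances, also known as Bayes-optimal orthogonal [2] or vector [3] approximate message-passing (AMP), is a standard detector for large linear systems. It goes back to expectation-consistent inference [4]. State evolution (SE) gives its error in the large system limit [3], [5].

A finite-sized system occasionally departs from SE. Oba and Takeuchi [6] attributed the high SNR loss of EP to trials in which a variance message falls below the instantaneous squared error. They replaced that message with a consistent estimator and observed a gain in simulations. Consistency, however, concerns typical trials. It does not tell how reliable a corrected EP can be, whether another iterative detector can do better, or whether a higher SNR removes the rare failures. This paper answers these questions at the level of error exponents.

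The main idea is to give *every* scalar parameter of long-memory EP [7] its instantaneous value, defined by matching moments with the transmitted vector. These values can be guessed from a finite set. With the right guess, EP fails only at a point where neither module has a new direction to examine. We show that any other matrix–vector detector also fails at such a point, with no further cost in the exponent.

As related work, exponential concentration around SE was proved in [8], [9], with unspecified exponents. Li and Wei [10] treated polynomially many AMP iterations. Stojnic [11] computed exact exponents for particular convex programs without noise. AMP is known to have the best typical error among first-order methods [12] and, in the spiked Wigner model under a stability condition, among polynomials of degree $o(N)$ [13]. Lower bounds for adaptive matrix–vector queries were developed for eigenvector problems in [14]. To my knowledge, the optimal error exponent over such a class of detectors was unknown in the present model.

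The paper makes two contributions. Theorem 1 identifies this exponent and shows that corrected EP approaches it. Theorem 2 shows, under a mild additional assumption, that it stays bounded as the SNR grows. This error floor persists above the belief-propagation threshold, where EP typically succeeds.

The proofs borrow Haar conditioning from [3], [5], the free energy from [4], and an entropy argument from Csiszár [15]. The converse follows the change-of-measure pattern of sphere-packing bounds.

For vectors in $\mathbb C^N$ we use the **normalized** inner product $\langle u,u'\rangle=N^{-1}u^{\rm H}u'$ and its norm $\|\cdot\|$. For a random variable, $\|U\|^2=\mathbb E|U|^2$. Coefficient vectors carry the Euclidean norm $|\cdot|$. The symbols $\mathrm{KL}$, $h$, $H_2$, and $\gamma$ denote relative entropy, differential entropy, binary entropy, and the law $\mathcal{CN}(0,1)$. Constants $C$ depend on neither $N$ nor the tolerance $\epsilon$.

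## 2. Mathematical Model

We estimate $x\in\mathbb C^N$ from

$$y=Ax+w,\qquad w\sim\mathcal{CN}(0,\sigma^2I_M),\tag{1}$$

where $A,x,w$ are independent, $\sigma>0$, and $M=\delta N$ with fixed $\delta\in(0,1)$.

**Assumption 1:** The elements of $x$ are independent and identically distributed (i.i.d.), with a law $p$ of zero mean, unit variance, and finite support $\mathcal X\subset\mathbb C$.

**Assumption 2:** The matrix $V$ of right singular vectors of $A$ is Haar unitary and independent of the left singular vectors. The singular values $s_1,\dots,s_N$, padded with zeros, are deterministic and at most $s_{\max}$. Their empirical distribution converges weakly to a law $\rho$ with unit second moment.

Remark 1 covers i.i.d. Rayleigh fading. By rotating $y$ and appending independent noise samples, we may assume

$$A=\Sigma V^{\rm H},\quad y=\Sigma z+w\in\mathbb C^N,\quad z=V^{\rm H}x,\tag{2}$$

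with $\Sigma=\mathrm{diag}(s_n)$. Let $b=\max_{\xi\in\mathcal X}|\xi|$, and let $\phi$ be the density of $\mathcal{CN}(0,\sigma^2)$. On vectors, $p$ and $\phi$ denote products.

**Definition 1:** A $(T,L)$-*detector* knows $y$ and $\Sigma$. It computes at most $T$ adaptively chosen products $Vu$ or $V^{\rm H}u$ and outputs at most $L$ vectors. Randomization and all other computation are unrestricted. It *fails at level* $D$ if every output $\hat x$ has $\|\hat x-x\|^2>D$. The probability of this event is $P_{\rm e}(D)$.

Multiplication by $A$, by $A^{\rm H}$, or by a linear minimum mean-square error (LMMSE) filter costs at most two products.

Queries may be orthonormalized by the Gram–Schmidt process. After $k$ queries, the detector then holds orthonormal *frames* $q_1,\dots,q_k$ and $r_1,\dots,r_k$ with $r_j=V^{\rm H}q_j$. In each pair, one vector is a query and the other is its *reply*. We write $\Pi$ and $\Pi'$ for the projections onto the spans of the $q_j$ and of the $r_j$.

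## 3. Expectation Propagation

### 3.1 Conventional EP

EP consists of two modules. Given messages $\theta_A,\theta_B\in\mathbb C^N$ and precisions $\kappa_A>0$, $\kappa_B\in\mathbb R$, they form the product distributions

$$\pi_A(\zeta)\propto\phi(y-\Sigma\zeta)\,e^{N(2\Re\langle\theta_A,\zeta\rangle-\kappa_A\|\zeta\|^2)},\quad\zeta\in\mathbb C^N,\tag{3}$$

$$\pi_B(\xi)\propto p(\xi)\,e^{N(2\Re\langle\theta_B,\xi\rangle-\kappa_B\|\xi\|^2)},\quad\xi\in\mathcal X^N.\tag{4}$$

Let $m_A,m_B$ be their means and $v_A,v_B$ their average variances. Thus module A is the LMMSE filter and module B is the usual denoiser. Conventional EP starts from $(\theta_A,\kappa_A)=(0,1)$ and alternates the updates

$$\begin{aligned}(\theta_B,\kappa_B)&=\big(V(m_A/v_A-\theta_A),\ 1/v_A-\kappa_A\big),\\(\theta_A,\kappa_A)&=\big(V^{\rm H}(m_B/v_B-\theta_B),\ 1/v_B-\kappa_B\big).\end{aligned}\tag{5}$$

Let $S\sim\rho$, and let $\mathrm{mmse}(\kappa)$ be the minimum mean-square error for $X\sim p$ in Gaussian noise of precision $\kappa$. SE starts from $\kappa_{A,0}=1$ and reads

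$$\kappa_{B,t}=\frac1{\mathbb E[(S^2/\sigma^2+\kappa_{A,t})^{-1}]}-\kappa_{A,t},\quad \bar v_t=\mathrm{mmse}(\kappa_{B,t}),\quad\kappa_{A,t+1}=\frac1{\bar v_t}-\kappa_{B,t}.\tag{6}$$

If the scalars in (5) are precomputed from (6), then $\|m_B-x\|^2\to\bar v_t$ almost surely for each fixed iteration $t$ [5]. We write $v_{\rm SE}=\lim_t\bar v_t$.

### 3.2 Scalar Correction

The messages in (5) are linear combinations of frame vectors. We keep the modules and free the coefficients.

Fix $\epsilon>0$ and $K\in\mathbb N$. A *run* is specified by scalars $(c_A,\kappa_A,c_B,\kappa_B)$, with $c_A,c_B\in\mathbb C^k$, for each stage $k=0,\dots,K$. At stage $k$ it does the following.

1. Set $\theta_A=\sum_jc_{A,j}r_j$ and $\theta_B=\sum_jc_{B,j}q_j$. Compute $m_A,m_B$, and output $m_B$.
2. If $\|m_A-\Pi'm_A\|>\epsilon$, query $Vm_A$.
3. Otherwise, if $\|m_B-\Pi m_B\|>\epsilon$, query $V^{\rm H}m_B$.
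4. Otherwise, stop. The run has then *stalled*.

*Corrected EP* executes every run in a finite set $\Theta$ and returns all outputs. For fixed $K$ and $\Theta$, it takes $O(N^2)$ operations given the singular-value decomposition.

Define

$$F_A=\frac1N\mathbb E_{\zeta\sim\pi_A}\log\frac{\pi_A(\zeta)}{\phi(y-\Sigma\zeta)},\qquad F_B=\frac1N\mathrm{KL}(\pi_B\|p),\qquad d=\|x-\Pi x\|^2.$$

**Lemma 1:** Fix $D,W>0$ and a sufficiently small $\epsilon$. There are $K$ and a finite $\Theta$, independent of $N$, with the following property. If $\|w\|\le W$ and corrected EP fails at level $D$, then some run stalls at a stage where

$$\|m_B-\Pi x\|\le2\epsilon,\qquad\|m_A-\Pi'z\|\le2\epsilon,\tag{7}$$

$$|v_A-d|+|v_B-d|\le C\epsilon,\qquad d\ge D-C\epsilon,\tag{8}$$

$$\pi_B(x)\ge p(x)e^{N(F_B-\epsilon)},\qquad\pi_A(z)\ge\phi(y-\Sigma z)e^{N(F_A-\epsilon)}.\tag{9}$$

*Proof:* We construct the run stage by stage, using $x$. Consider the concave functions of $(c,\kappa)$

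$$\ell_B=\frac1N\log\frac{\pi_B(x)}{p(x)}-\lambda(|c|^2+\kappa^2),\qquad\ell_A=\frac1N\log\frac{\pi_A(z)}{\phi(y-\Sigma z)}.$$

The first term of $\ell_B$ vanishes at the origin and is at most $C_p=-\log\min p$. Hence the maximizer satisfies $\lambda(|c|^2+\kappa^2)\le C_p$. Stationarity gives

$$\langle q_j,x-m_B\rangle=\lambda c_j,\qquad\|m_B\|^2+v_B-\|x\|^2=2\lambda\kappa.$$

Consequently $N^{-1}\log(\pi_B(x)/p(x))-F_B=2\lambda(|c|^2+\kappa^2)\ge0$. Choose $\lambda>0$ so that $2\sqrt{\lambda C_p}\le\epsilon/2$.

For module A, suppose $d>D/5$. Put $e=\kappa z-\theta_A-\Sigma w/\sigma^2$ and $C'=s_{\max}^2/\sigma^2$. The Gaussian form of $\pi_A$ gives

$$\frac1N\log\pi_A(z)\le(1-\delta)\log\kappa+\delta\log(\kappa+C')-\frac{\|e\|^2}{\kappa+C'},$$

where

$$\|e\|\ge\max\{\kappa\sqrt d,\ |c|-\kappa b\}-s_{\max}W/\sigma^2.$$

Also, $\ell_A(0,1)$ is bounded below and $N^{-1}\log\phi(w)$ is bounded. So $\ell_A$ has a maximizer, at which $|c|$, $\kappa$, $1/\kappa$, and $\ell_A$ are bounded uniformly in $N$ and $k$. There, $\Pi'm_A=\Pi'z$, $\|m_A\|^2+v_A=\|z\|^2$, and $\ell_A=F_A$.

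On these bounded parameter ranges, the means, second moments, log-ratios, and $F_A,F_B$ are Lipschitz uniformly in $N$ and $k$. Round both maximizers to finite nets so that each of these quantities changes by at most $\epsilon/4$. The rounded parameters satisfy (9) and

$$\|\Pi(m_B-x)\|\le\epsilon,\qquad\big|\|m_B\|^2+v_B-\|x\|^2\big|\le\epsilon,\tag{10}$$

as well as the analogue of (10) for module A.

By (10), $\|m_B-x\|\le\epsilon+\sqrt d+\sqrt{d+C\epsilon}$. This is below $\sqrt D$ if $d\le D/5$. On failure, therefore, $d>D/5$ at every stage.

We next bound the number of stages. Suppose module B makes a query. Its new frame vector $q$ has $\langle q,m_B\rangle>\epsilon$.

- If $|\langle q,x\rangle|\ge\epsilon/2$, then $d$ decreases by at least $\epsilon^2/4$.
- Otherwise, the unrounded mean $m_B^*$ satisfies $|\langle q,m_B^*-x\rangle|\ge\epsilon/4$. At the old maximizer, the gradient of $\ell_B$ in the new coefficient then has modulus at least $\epsilon/2$. The second derivative in that coefficient is uniformly bounded, so $\max\ell_B$ increases by a fixed amount.

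The same alternative holds for module A. Both maxima are bounded and nondecreasing in $k$, while $d\in[0,b^2]$ is nonincreasing. Thus the run stalls before a stage $K$ that does not depend on $N$ or on the nets. Let $\Theta$ be the product of the nets.

At the stall, (10) and its analogue give (7) and the first part of (8). The second part follows from $\sqrt D<\|m_B-x\|\le\sqrt d+2\epsilon$. $\square$

## 4. Reliability Function

### 4.1 Optimal Exponent

The exponent is the smallest cost of driving a scalar model of the two modules into a stall.

**Definition 2:** A *configuration* consists of an integer $k\ge0$, a partition $\{1,\dots,k\}=J_A\cup J_B$, a vector $a\in\mathbb C^k$, and two random vectors

$$(X,U_1,\dots,U_k),\qquad(\Omega,Y,Z,U'_1,\dots,U'_k).$$

Here $X\in\mathcal X$, the variables $Y,Z$ are square integrable, and the auxiliary variable $\Omega$ determines a variable $S\sim\rho$. We require the following.

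- Each of the families $(U_j)$ and $(U_j')$ is orthonormal in $L^2$.
- For $j\in J_B$, $U_j$ is a function of $U_1,\dots,U_{j-1}$.
- For $j\in J_A$, $U'_j$ is a function of $\Omega,Y,U'_1,\dots,U'_{j-1}$.

The remaining variables $G=(U_j)_{j\in J_A}$ and $G'=(U'_j)_{j\in J_B}$ model the replies. Put $\hat X=\mathbb E[X|G]$, $\hat Z=\mathbb E[Z|\Omega,Y,G']$, and $v=\|X-\hat X\|^2$. The configuration is $\epsilon$-*stalled* if

$$\Big\|\hat X-\sum_ja_jU_j\Big\|\le\epsilon,\quad\Big\|\hat Z-\sum_ja_jU'_j\Big\|\le\epsilon,\quad\big|\|Z-\hat Z\|^2-v\big|\le\epsilon.\tag{11}$$

Its *cost* is

$$\begin{aligned}I={}&\mathrm{KL}(P_X\|p)+\frac{\|Y-SZ\|^2}{\sigma^2}+\log(\pi\sigma^2)+\log(\pi ev)\\&+k\log(\pi e)-h(G|X)-h(Y,Z,G'|\Omega),\end{aligned}\tag{12}$$

with $I=\infty$ if the densities do not exist. Equivalently,

$$\begin{aligned}I={}&\mathrm{KL}(P_{X,G}\|p\otimes\gamma^{J_A})+\log(\pi ev)\\&+\mathrm{KL}\big(P_{\Omega,Y,Z,G'}\,\big\|\,P_\Omega\otimes\phi(y-Sz)\,dy\,dz\otimes\gamma^{J_B}\big).\end{aligned}\tag{13}$$

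Let $E_\epsilon(D)$ be the infimum of $I$ over all $\epsilon$-stalled configurations with $v\ge D-\epsilon$, and define

$$E(D)=\lim_{\epsilon\downarrow0}E_\epsilon(D).\tag{14}$$

This function is nondecreasing. It therefore equals its right limit $E(D+)$ outside a countable set.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold, and let $D>0$.

(a) For every $R<E(D)$, there are $\epsilon,K,\Theta$, independent of $N$, for which corrected EP has $P_{\rm e}(D)\le e^{-NR}$ for all large $N$.

(b) For every $R>E(D+)$, there is $c>0$ such that, for all large $N$, every $(cN,e^{cN})$-detector has $P_{\rm e}(D)\ge e^{-NR}$.

*Proof:* Let $\mathfrak m$ be the measure under which $y$ is Lebesgue, $V$ is Haar, and any private randomness is independent of both. Every event $\mathcal E$ satisfies

$$\mathbb P(\mathcal E)=\int\sum_xp(x)\,\phi(y-\Sigma V^{\rm H}x)\,1_{\mathcal E}\,d\mathfrak m.\tag{15}$$

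The *transcript* consists of $y$, the frames, and the private randomness. Under $\mathfrak m$, given the transcript, $V$ is Haar conditioned on $Vr_j=q_j$ for all $j$. This has two consequences.

First, for fixed $x$, the vector $V^{\rm H}x$ is conditionally uniform on the sphere

$$\mathbb S_x=\{\zeta:\Pi'\zeta=V^{\rm H}\Pi x,\ \|\zeta\|=\|x\|\}.$$

Second, the $j$th reply is uniform among unit vectors orthogonal to the earlier frame vectors on its side. Multiply it by an independent $\chi_j>0$ with $N\chi_j^2\sim\mathrm{Gamma}(N-j+1,1)$. Then add those earlier vectors with independent $\mathcal{CN}(0,1/N)$ coefficients. The resulting vectors $g_j$ are i.i.d. $\mathcal{CN}(0,I_N)$ and independent of $y$. For fixed $k$, all of $g_1,\dots,g_k$ lie within $N^{-1/3}$ of their replies on an event that depends only on the added randomness and has probability tending to one.

Let $\nu$ be the joint measure of $(y,g_1,\dots,g_k)$, namely Lebesgue times Gaussian. Fresh Gaussian vectors are used if fewer than $k$ queries are made.

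**Proof of (a).** Choose $W$ with $\mathbb P(\|w\|>W)\le e^{-N(R+1)}$ and apply Lemma 1. Fix a run, a stalling stage $k$, and the sets $J_A,J_B$ of queries made by each module. There are finitely many such choices. Let $\mathcal E$ be the event that this choice occurs, with (7)–(9) and $\|w\|\le W$. We prove

$$\mathbb P(\mathcal E)\le\exp\{-N[E_{C\epsilon}(D)-C\epsilon-o(1)]\},\tag{16}$$

which gives (a) for small $\epsilon$. If $E_{C\epsilon}(D)=\infty$, the bound means that $\mathbb P(\mathcal E)=0$ for large $N$.

*Step 1: Eliminating the signal.* Put $a_j=\langle q_j,m_B\rangle$. On $\mathcal E$, the transcript belongs to the set $\mathcal S$ on which the run stalls as specified, $\|y\|\le s_{\max}b+W$, and

$$\Big\|m_B-\sum a_jq_j\Big\|+\Big\|m_A-\sum a_jr_j\Big\|+|v_A-v_B|\le C\epsilon,\qquad v_B\ge D-C\epsilon.\tag{17}$$

By (9), the summand in (15) is at most $e^{-N(F_A+F_B-2\epsilon)}\pi_B(x)\pi_A(V^{\rm H}x)$.

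Thicken $\mathbb S_x$ by $1/N$, both radially and within the range of $\Pi'$. The resulting tube has volume $(\pi ed)^Ne^{O(\log N)}$. Projecting the tube onto $\mathbb S_x$ maps the uniform law to the uniform law and changes $\log\pi_A$ by $O(1)$. Since $\pi_A$ integrates to one, its average over $\mathbb S_x$ is at most $(\pi ed)^{-N}e^{o(N)}$. Using (8) and summing $\pi_B(x)$ over $x$, we obtain

$$\mathbb P(\mathcal E)\le e^{N(C\epsilon+o(1))}\int_{\mathcal S}e^{-NF}d\mathfrak m,\qquad F=F_A+F_B+\log(\pi ev_B).$$

*Step 2: Passing to one row.* The Gram–Schmidt coefficients, $a$, $F_A$, $F_B$, and $v_B$ are bounded on $\mathcal S$. Split $\mathcal S$ into polynomially many pieces, on each of which these scalars vary by at most $1/N$. Fix a piece $\mathcal S_0$ of positive measure. Take reference values, including $F_0$ for $F$, from one of its transcripts. It suffices to prove

$$E_{C\epsilon}(D)\le F_0-N^{-1}\log\mathfrak m(\mathcal S_0)+o(1)\tag{18}$$

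uniformly over the pieces.

Repeat the run with each reply replaced by $g_j$ and each Gram–Schmidt coefficient replaced by its reference value. The $n$th entry of every vector in module B is now a fixed function of $(g_{j,n})_{j\in J_A}$. In module A it is a fixed function of $s_n$, $y_n$, and $(g_{j,n})_{j\in J_B}$.

The modules are Lipschitz, and the Gram–Schmidt denominators are at least $\epsilon$. So the new vectors are within $o(1)$ of the old ones on $\mathcal S_0$, whenever all $g_j$ are within $N^{-1/3}$ of their replies. In that case $(y,g)$ belongs to the set $\mathcal B$ defined by the following conditions on the repeated run:

- $\|y\|\le s_{\max}b+W$, and both Gram matrices equal the identity up to $o(1)$;
- (17) holds up to $o(1)$, with the reference value of $a$;
- $F_A,F_B,v_B$ are within $o(1)$ of their reference values.

Hence $\mathfrak m(\mathcal S_0)/2\le\nu(\mathcal B)<\infty$.

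Draw $(y,g)$ from $\nu(\cdot|\mathcal B)$, and let $\Omega=n$ be uniform on $\{1,\dots,N\}$. Let $S=s_n$, and let $Y,U_j,U_j'$ be the $n$th entries of $y$ and of the new frame vectors. Draw $X$ and $Z$ from the $n$th factors of $\pi_B$ and $\pi_A$.

The conditions defining $\mathcal B$ bound averages over rows, so they pass to expectations. In particular, (11) holds with tolerance $C\epsilon$, and $v\ge D-C\epsilon$.

The relative entropy of $\nu(\cdot|\mathcal B)$ with respect to $\nu$ is $-\log\nu(\mathcal B)$. Relative entropy with respect to a product measure is superadditive, and it is convex. With the chain rule, this bounds the expression (13) by $F_0-N^{-1}\log\nu(\mathcal B)+o(1)$.

*Step 3: Two repairs.* These variables miss Definition 2 in two respects: $S$ does not have law $\rho$, and orthonormality is only approximate.

Weak convergence gives $\eta\to0$ and a coupling of $s_n$ with $S^\circ\sim\rho$ such that $|s_n-S^\circ|\le\eta$ outside an event of probability at most $\eta$. Include the coupling in $\Omega$. Outside that event, set $S=S^\circ$. On it, set $S=0$ and replace $Y$ by $\eta Y$, leaving the other variables unchanged. The entropy decreases by at most $2\eta\log(1/\eta)$, and $\|Y-SZ\|^2$ increases by at most $o(1)$.

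Since $\rho(\{0\})\ge1-\delta$, the law of $S$ is now at most $(1+o(1))\rho$. Complete it to $\rho$ by mixing in a component of weight $o(1)$, recorded in $\Omega$. On this component, let $Y,Z,G'$ be independent standard Gaussians, and let $U'_j=0$ for $j\in J_A$. Second moments change by $o(1)$, and the cost increases by at most $o(1)$.

Finally, apply Gram–Schmidt in $L^2$ to both families. This preserves the conditional expectations and the functional dependences in Definition 2. On the replies it is a triangular map with constant Jacobian $1+o(1)$. Thus (11) and (12) change by $o(1)$. This proves (18), and hence (16).

**Proof of (b).** Choose $D'>D$ and $R'$ with $E(D')<R'<R$. For small $\epsilon$, fix an $\epsilon$-stalled configuration with $v\ge(D+D')/2$ and $I\le R'$.

Put $\omega=\|Y-SZ\|^2$. Bounding the entropies in (12) by Gaussian entropies gives

$$I\ge\frac\omega{\sigma^2}-1-\log\frac\omega{\sigma^2}+\log\frac v{\|Z\|^2}.$$

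Since (11) implies $\|Z\|\le C$, we have $\omega+1\le W^2$ for some $W$ independent of $\epsilon$.

*Step 1: Changing the measure.* Before running the given detector, we make $k$ auxiliary queries. Draw i.i.d. copies $\Omega_n$ of $\Omega$, and relabel them so that the associated $S_n$ are ordered like the $s_n$.

Construct vectors $u_j,u'_j$ recursively. For $j\in J_B$, obtain $u_j$ by applying the function defining $U_j$ to the rows of $(u_1,\dots,u_{j-1})$. Query $V^{\rm H}u_j$ and set $u'_j=g_j$. For $j\in J_A$, proceed symmetrically, using $\Omega_n$ and $y_n$ as well. A query in the current span is replaced by any new direction.

Now run the detector. Let $\Pi,\Pi'$ refer to the final frames, which have at most $k+cN$ vectors.

Introduce an additional variable $\zeta\in\mathbb C^N$ and the measure

$$\mathfrak m'=\mathfrak m\otimes p\otimes\phi(y-\Sigma\zeta)\,d\zeta.$$

Let $f$ be the density of $P_{X,G}$ with respect to $p\otimes\gamma^{J_A}$. Let $f'$ be the density of $P_{Y,Z,G'|\Omega}$ with respect to $dy\,dz\otimes\gamma^{J_B}$. Define a probability measure $\mathbb Q$ by

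$$\frac{d\mathbb Q}{d\mathfrak m'}=\frac{\prod_nf\big(x_n,(g_{j,n})_{j\in J_A}\big)\,f'\big(y_n,\zeta_n,(g_{j,n})_{j\in J_B}\,\big|\,\Omega_n\big)}{\phi(y-\Sigma\zeta)}.$$

Under $\mathbb Q$, the rows on each side are i.i.d. copies of the configuration, up to relabeling. Given $(\Omega_n)$, $y$, and $g$, the entries of $x$ and $\zeta$ are independent. They are also conditionally independent of $V$ and of the detector.

*Step 2: A typical event.* Put $\bar x=\sum_{j\le k}a_jq_j$ and $\bar z=V^{\rm H}\bar x$. We claim that, for small $c$ and large $N$, the following hold together with $\mathbb Q$-probability at least $1/2$:

1. $\|y-\Sigma\zeta\|\le W$ and $N^{-1}\log(d\mathbb Q/d\mathfrak m')\le I-\log(\pi ev)+\epsilon$.
2. Both $\|x-\bar x\|^2$ and $\|\zeta-\bar z\|^2$ are within $3\epsilon$ of $v$.
3. $\|\Pi(x-\bar x)\|\le2\epsilon$ and $\|\Pi'(\zeta-\bar z)\|\le2\epsilon$.
4. The detector fails at level $D$ for the signal $x$.

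We have $N^{-1}\sum_n|s_n-S_n|\to0$ in probability and $Z\in L^2$. Truncation therefore gives $\|(\Sigma-\mathrm{diag}(S_n))\zeta\|\to0$. Item 1 follows from the law of large numbers and (13). The log-densities are integrable because the cost and the second moments are finite.

The Gram matrices of $(u_j)$ and $(u'_j)$ tend to the identity. The auxiliary frames are their Gram–Schmidt orthonormalizations, so $\|q_j-u_j\|+\|r_j-u'_j\|\to0$. Item 2 now follows from (11).

For item 3, let $m$ be the conditional mean of $\zeta$, and let $\tau_n$ be the conditional variances of its entries. By (11), $\|m-\bar z\|\le\epsilon+o(1)$ in probability. For every $t>0$, the conditional expectation of $\|\Pi'(\zeta-m)\|^2$ is

$$\frac1N\sum_n\Pi'_{nn}\tau_n\le t\Big(c+\frac kN\Big)+\frac1N\sum_n\tau_n1_{\{\tau_n>t\}}.$$

Choose $t$ large and then $c$ small, and apply Markov's inequality. The same argument applies to $x$.

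For item 4, project each entry of an output $\hat x$ onto the convex hull of $\mathcal X$. This cannot increase its error. The conditional mean of $\|x-\hat x\|^2$ is at least the average conditional variance of $x$, which tends to $v\ge(D+D')/2$. Hoeffding's inequality bounds the conditional probability of success of one output by $e^{-N/C}$. For small $c$, a union bound over the list proves the claim.

Call the event in items 1–4 $\mathcal G$. Item 1 gives

$$\mathfrak m'(\mathcal G)\ge\tfrac12(\pi ev)^Ne^{-N(I+\epsilon)}.\tag{19}$$

*Step 3: Returning to the true model.* Fix a transcript and an $x$ satisfying its parts of items 2 and 3. Let $\mathcal T$ be the set of $\zeta$ satisfying theirs. This set lies in a ball of volume at most $[\pi e(v+3\epsilon)]^N$. The map

$$\zeta\mapsto\hat\zeta=V^{\rm H}\Pi x+\|x-\Pi x\|\,\frac{\zeta-\Pi'\zeta}{\|\zeta-\Pi'\zeta\|}$$

sends the uniform law on $\mathcal T$ to the uniform law on $\mathbb S_x$. It moves each point by at most $C\epsilon$. When $\|y-\Sigma\zeta\|\le W$, it therefore changes $\log\phi(y-\Sigma\zeta)$ by at most $CN\epsilon$. Thus

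$$\mathbb E_{\mathfrak m}\big[\phi(y-\Sigma V^{\rm H}x)\,\big|\,\text{transcript}\big]\ge\frac{e^{-CN\epsilon}}{(\pi ev)^N}\int_{\mathcal T\cap\{\|y-\Sigma\zeta\|\le W\}}\phi(y-\Sigma\zeta)\,d\zeta.$$

Failure is determined by $x$ and the transcript. Substituting into (15) and using (19), we obtain

$$P_{\rm e}(D)\ge e^{-CN\epsilon}(\pi ev)^{-N}\mathfrak m'(\mathcal G)\ge\tfrac12e^{-N(R'+C\epsilon)}.$$

Taking $\epsilon$ small completes the proof. $\square$

### 4.2 Relation to State Evolution

The reliability function becomes positive exactly at the SE prediction.

**Proposition 1:** Under Assumptions 1 and 2, $E(D)=0$ for $0<D\le v_{\rm SE}$, and $E(D)>0$ for $D>v_{\rm SE}$.

*Proof:* Theorem 1(b) implies $E\ge0$. We first construct configurations of nonpositive cost.

Take $X\sim p$, $\Omega=S$, and $Z\sim\mathcal{CN}(0,1)$. Let $Y$ be $SZ$ plus independent $\mathcal{CN}(0,\sigma^2)$ noise, and set $d_0=1$. The modules take turns, starting with A.

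On its turn, a module orthogonalizes its conditional mean against its earlier variables. Let $a_j$ be the norm of the residual, and let the normalized residual be its $j$th variable. A turn with zero residual is skipped. The mean-square error of this module is then $d_j=d_{j-1}-a_j^2>0$.

If $j\in J_A$, give module B the reply

$$U_j=\frac{a_j}{d_{j-1}}\Big(X-\sum_{i<j}a_iU_i\Big)+\sqrt{\frac{d_j}{d_{j-1}}}\,\Gamma_j,$$

with an independent $\Gamma_j\sim\gamma$. Proceed symmetrically for $j\in J_B$.

The reply is a unit vector orthogonal to the earlier variables, and its inner product with the signal is $a_j$. It is equivalent to a Gaussian observation of the signal with precision $1/d_j-1/d_{j-1}$. Precisions add, so the errors after the turns of module B are exactly the $\bar v_t$ in (6).

Stop after a late turn of module A. Since $\sum_ja_j^2\le1$, the configuration is $\epsilon$-stalled, with $v_{\rm SE}\le v\le d_k$. Given the signal and the past, the $j$th reply has entropy $\log(\pi e\,d_j/d_{j-1})$. Hence (12) telescopes to $I=\log(v/d_k)\le0$.

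Now let $v_{\rm SE}<D'<D$, and choose $t$ with $\bar v_t<D'$. Consider conventional EP with precomputed scalars. Project $w$ onto a large ball, which changes it only with exponentially small probability. The error $\|m_B-x\|$ is then Lipschitz in $x$, in $w$, and in $V$ with the operator norm.

Gaussian and Haar concentration [16] give exponential concentration around its conditional mean given $x$. That mean is Lipschitz and permutation invariant in $x$. It therefore concentrates exponentially along with the empirical distribution of $x$. By [5], the limit is $\sqrt{\bar v_t}$. Thus $P_{\rm e}(D')$ is exponentially small, and Theorem 1(b) gives $E(D)\ge E(D'+)>0$. $\square$

## 5. Error Floor in Massive MIMO

We now let the SNR grow after taking the large system limit, and write $E(D;\sigma)$ for (14).

**Assumption 3:** The constellation $\mathcal X$ is not contained in a real line. Moreover, $\rho(\{0\})=1-\delta$, and the rest of $\rho$ is supported in $[s_{\min},s_{\max}]$ with $s_{\min}>0$.

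**Theorem 2:** Under Assumptions 1–3, there are $\sigma_0,D_0,C_0>0$ such that the following hold.

(a) For $\sigma<\sigma_0$, we have $E(D;\sigma)=E(D+;\sigma)=E_\sigma$ for all $D\in[C_0\sigma^2,D_0]$, where $E_\sigma$ does not depend on $D$. For every $R<E_\sigma$, a single-output detector achieves $P_{\rm e}(C_0\sigma^2)\le e^{-NR}$ for large $N$. It runs corrected EP, makes hard decisions, and keeps the candidate with the smallest residual $\|y-A\hat x\|$.

(b) As $\sigma\downarrow0$, $E_\sigma$ is nondecreasing and tends to a **finite** limit $E_{\rm floor}$ that depends only on $p$ and $\delta$. This limit is positive if $v_{\rm SE}\to0$ as $\sigma\to0$. For uniform quadrature phase-shift keying (QPSK),

$$E_{\rm floor}\le\log(2\pi/3)+\delta\log2-H_2(\delta).\tag{20}$$

(c) For all $D,R>0$ and all sufficiently small $\sigma$, maximum-likelihood (ML) detection has $P_{\rm e}(D)\le e^{-NR}$ for large $N$.

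*Proof:* *Step 1: A stall of bounded cost.* We need a variable $m$ with $\mathbb E[X|m]=m$, $X\sim p$, and finite $h(m|X)$. View $\mathbb C$ as $\mathbb R^2$, and let $K_p$ be the covariance matrix of $p$, which is invertible. It suffices to take $m$ uniform on a small disc centered at zero, with

$$\mathbb P(X=\xi\,|\,m)=p(\xi)(1+\xi^{\rm T}K_p^{-1}m).$$

Put $\mu=\|m\|^2$ and $v=1-\mu$. Take $k=1$, $J_A=\{1\}$, $a_1=\sqrt\mu$, $U_1=m/\sqrt\mu$, and $\Omega=S$.

Given $S$, let $Z$ be $\mathcal{CN}(0,\alpha)$ if $S>0$ and $\mathcal{CN}(0,\beta)$ if $S=0$. Let $Y$ be $SZ$ plus independent $\mathcal{CN}(0,\sigma^2)$ noise. For small $\sigma$, we can choose $\alpha,\beta$ so that $\|\hat Z\|^2=\mu$ and $\|Z-\hat Z\|^2=v$. Then $\alpha\to\mu/\delta$ and $\beta\to v/(1-\delta)$ as $\sigma\to0$.

With $U'_1=\hat Z/\sqrt\mu$, the configuration is $0$-stalled. Its cost tends to

$$\bar I=\log(\pi e\mu)-h(m|X)+\delta\log\frac{1-\mu}\mu-H_2(\delta).\tag{21}$$

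Hence $\limsup_{\sigma\to0}E(v;\sigma)\le\bar I$.

For QPSK, take $m$ uniform on the convex hull of $\mathcal X$, with $\Re X$ and $\Im X$ independent given $m$. Then $\mu=1/3$ and $h(m|X)=1-\log2$. So (21) equals the right-hand side of (20).

*Step 2: Restricted injectivity.* Fix $R_0>0$. We claim that there are $\alpha_0,C_w>0$, independent of $\sigma$, such that with probability at least $1-e^{-NR_0}$,

$$\|w\|\le C_w\sigma,\qquad\|Au\|\ge\alpha_0\|u\|.\tag{22}$$

The second bound is claimed for all differences $u$ of points of $\mathcal X^N$, and for all $u$ with at most $\delta N/4$ nonzero entries.

The noise bound is a Chernoff bound. For the other, let $P$ project onto $M'=\lceil\delta N/2\rceil$ right singular vectors with $s_n\ge s_{\min}/2$. For a fixed unit vector $u$, the variable $\|Pu\|^2$ is $\mathrm{Beta}(M',N-M')$. Thus $\mathbb P(\|Pu\|\le t)\le2^Nt^{\delta N}$ for $t<1$.

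There are at most $|\mathcal X|^{2N}$ differences. The sparse unit vectors have a $t/2$-net of size at most $2^N(5/t)^{\delta N/2}$. A union bound gives failure probability at most $C^Nt^{\delta N/2}$. Taking $t$ small proves the claim.

On (22), the ML estimate satisfies $\|\hat x-x\|\le2\|w\|/\alpha_0$. Since $R_0$ is arbitrary, (c) follows. From now on, take $R_0=\bar I+2$.

*Step 3: Refining a good candidate.* We use a greedy gradient method, in the spirit of [17]. Let $D_1\le v$ be a small constant. Suppose that a candidate has squared error at most $D_1$. Its hard decision $\hat x$ satisfies $\|\hat x-x\|\le2\sqrt{D_1}$. It therefore has at most $n_1=\lfloor4D_1N/\Delta^2\rfloor$ wrong symbols, where $\Delta$ is the minimum distance of $\mathcal X$.

Start from $u=\hat x$ and $J=\emptyset$, and repeat the following $t_0$ times:

1. Compute $g=A^{\rm H}(y-Au)$.
2. Add to $J$ the positions of the $n_1$ largest entries of $g$ outside $J$.
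3. Replace $u$ by $u+g_J/s_{\max}^2$, where $g_J$ is the restriction of $g$ to $J$.

Put $\psi(u)=\|y-Au\|^2$. Before an update, $u-x$ is supported on the union $J'$ of the old $J$ and the error positions of $\hat x$. If $(t_0+1)n_1\le\delta N/4$, then (22) gives

$$\psi(u)-\psi(x)\le\|g_{J'}\|^2/\alpha_0^2\le\|g_J\|^2/\alpha_0^2.$$

The update decreases $\psi$ by at least $\|g_J\|^2/s_{\max}^2$. So each step multiplies the upper bound on $\psi(u)-\psi(x)$ by $1-\alpha_0^2/s_{\max}^2$.

Choose $t_0$ large in terms of $\alpha_0/s_{\max}$, and then choose $D_1$ small enough for the sparsity condition. Using $\alpha_0\|u-x\|\le\sqrt{\psi(u)}+\|w\|$, we obtain

$$\|u-x\|\le\tfrac14\|\hat x-x\|+3\|w\|/\alpha_0.$$

A new hard decision at most doubles this error. For small $\sigma$, the error stays below $2\sqrt{D_1}$, so the procedure can be repeated. After $O(\log(1/\sigma))$ repetitions, the squared error is at most $C_1\sigma^2$, with $C_1$ independent of $\sigma$.

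Apply this procedure to every output of corrected EP. For small $\sigma$, we have $E(D_1;\sigma)<R_0$. So every exponent below $E(D_1;\sigma)$ is achieved at level $C_1\sigma^2$, with a number of queries independent of $N$. Theorem 1(b) forces $E(\cdot\,;\sigma)$ to be constant on $(C_1\sigma^2,D_1]$. Call this value $E_\sigma$, and set $D_0=D_1/2$.

Next apply Theorem 1(a) at level $2C_1\sigma^2$. When it succeeds, some hard decision is within $2\sqrt{2C_1}\,\sigma$ of $x$. On (22), the hard decision $\tilde x$ with the smallest residual satisfies

$$\alpha_0\|\tilde x-x\|\le2\|w\|+2s_{\max}\sqrt{2C_1}\,\sigma.$$

This proves (a) for a suitable $C_0\ge2C_1$.

*Step 4: The limit.* Suppose two systems satisfy $s_n/\sigma\le s_n'/\sigma'$ for all $n$. The first observation can be simulated from the second by scaling and adding noise. By Theorem 1, $E(D)$ for the first system is at most $E(D+)$ for the second.

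Together with (a), this shows that $E_\sigma$ is monotone. Step 1 gives $E_{\rm floor}\le\bar I$.

Since $E$ depends on the singular values only through $\rho$, we may take them to be quantiles of $\rho$. The same comparison then places $E_\sigma$ between the exponents of two systems whose nonzero singular values are all equal, at noise levels proportional to $\sigma$. Hence the limit does not depend on $\rho$. Positivity follows from Proposition 1. $\square$

Part (a) shows that failures at high SNR come in bursts. For the best detector, exceeding a symbol error rate of order $\sigma^2$ has the same exponent as exceeding a small fixed symbol error rate.

Parts (b) and (c) separate matrix–vector detection from ML detection. Consider QPSK at the load $\delta=10/11$ simulated in [6]. At every sufficiently high fixed SNR, each detector with $o(N)$ products has $P_{\rm e}(D_0)\ge e^{-1.07N}$ for large $N$. The exponent of ML detection exceeds any given number once the SNR is high enough.

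**Remark 1:** Both theorems hold for i.i.d. Rayleigh fading, with $P_{\rm e}$ averaged over $A$. The Marchenko–Pastur law satisfies the spectral part of Assumption 3 for $\delta<1$. The detectors and constants above depend on the singular values only through $\rho$ and $s_{\max}$. By a subsequence argument, the bounds are uniform over spectra in a small weak neighborhood of $\rho$. The spectrum leaves that neighborhood with probability $e^{-\Omega(N^2)}$ [16]. The largest singular value exceeds $s_{\max}$ with a probability whose exponent grows without bound in $s_{\max}$.

**Remark 2:** The set $\Theta$ is very large, so corrected EP establishes a limit rather than a practical receiver. We do not claim that a single run, such as the correction in [6], attains $E(D)$. Nor have we evaluated (14) in closed form. The converse does not cover methods that read the whole matrix, such as lattice reduction or EP with vector variances [18].
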